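# Decoding Energy: What Do the Patch-Decoding Maps of Wide ViTs Measure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying the classification head of a vision transformer (ViT) to its patch tokens yields a map that sometimes highlights the object and sometimes the background. Schaffer, Manor and Michaeli observed that in synthetic classifiers the outcome follows the object to background-noise ratio (OBNR). We ask why a ratio of variances should decide where a class appears to be. We study wide ViTs of any depth, with softmax attention, MLPs and layer normalization, trained by gradient descent in the kernel regime. We prove that on any dataset, and at every layer, the learned map distinguishes the patches of an image only by their energy (squared norm). On a high-dimensional version of the synthetic task, we then derive the three observed regimes. In expectation, the map is aligned below an explicit threshold near OBNR = 1, unexplainable at it, and inverted above it. With a zero-initialized head and balanced batches, the fraction of aligned images drops from 100% to 0% across the threshold, while accuracy stays at 100%.

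## 1 Introduction

The head of a ViT classifier is trained on the class token, but it is often applied to patch tokens as well (Vilas et al., 2023). The resulting map is usually read as showing where the model finds a class. Schaffer et al. (2026) showed that this reading is unsafe. Accurate models can be *aligned* (the object outscores the background), *inverted* (the reverse), or *unexplainable* (neither). They also constructed a one-layer model that computes the Bayes classifier in each regime.

Their controlled experiments contain a pattern that this construction does not address. Classifiers tend to be aligned when the background is noisier than the object, inverted when it is quieter, and unexplainable when the two variances are close. In their toy model, by contrast, the regime is set by a free parameter, whatever the variances.

In this paper we ask what the map measures, if a variance ratio can reverse it. For wide ViTs in the kernel regime, the answer is the energy of each patch. We prove three results.

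- On any data, training gives patches of equal energy in the same image equal updates, up to a vanishing error (Theorem 1).
- On the synthetic task, the expected score of the true class strictly decreases with energy. This yields the three regimes in the observed order, with a sharp threshold (Theorem 2).
- The same trained weights localize the object at every OBNR when patches are decoded through the value path (Proposition 1).

The mechanism is as follows. A patch token inherits the effect of training only through its correlation with the class tokens of the training images. This correlation starts at zero. Attention creates it by writing similar image-level information into all tokens. The patch's own embedding adds to the token's norm without adding to the correlation, so normalization weakens the class signal in high-energy patches.

## 2 Related work

**Patch decoding and its failures.** Patch decoding adapts the Logit Lens (nostalgebraist, 2020) to images. Li et al. (2023) reported opposite maps in CLIP. Darcet et al. (2024) and Shi et al. (2026) found that background tokens accumulate global information. Ma et al. (2026) proved that patches approach the class token in a model without MLPs, normalization or learned projections. Kim et al. (2027) argued experimentally that patches should be decoded through the attention path to the class token, as in the earlier value readout of Zhou et al. (2022). Proposition 1 uses this idea. The closest theoretical result is the existence theorem of Schaffer et al. (2026). To our knowledge, no earlier result derives the regime of a trained ViT from its data distribution.

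**Sanity checks for explanations.** Several explanation methods for convolutional networks reflect low-level image structure rather than the prediction (Adebayo et al., 2018; Nie et al., 2018). The theory of Nie et al. concerns random weights. Ours concerns trained transformers, whose maps do depend on the weights and the labels.

**Wide transformers.** Kernel limits are well established, both in general (Jacot et al., 2018; Lee et al., 2019) and for attention (Hron et al., 2020; Yang, 2020; Dinan et al., 2023). We claim no novelty for the existence of the limit, and prove the version we need for completeness. Our stability argument follows the sup-norm idea of Liu et al. (2020), and our use of Hermite expansions follows Daniely et al. (2016). Our contribution is the structure and monotonicity of the kernel *between a patch token and a class token*, and their consequences for decoding.

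## 3 Explainability of wide vision transformers

### 3.1 Definitions

**Architecture.** An image $z$ consists of patches $z_1,\dots,z_N\in\mathbb R^k$, with energies $e(z_n)=\|z_n\|^2/k$. Index $0$ denotes the class token, and $z_0=0$. On $\mathbb R^d$, write $\langle x,x'\rangle=x^\top x'/d$. Layer normalization is $\hat x=\Pi x/\langle\Pi x,\Pi x\rangle^{1/2}$, where $\Pi$ subtracts the mean coordinate. The tokens are embedded as

$$x^0_a=Ez_a/\sqrt k+p_a,\qquad a=0,\dots,N,$$

where $p_0$ is the class embedding and $p_1,\dots,p_N$ are position embeddings.

There are $L$ residual sublayers, each with its own weights. A sublayer has $H$ units with outputs in $\mathbb R^m$, and computes

$$u_{j,a}=\frac{U_j\hat x^{\ell-1}_a}{\sqrt d},\qquad y_{j,a}=\psi_a(u_{j,0},\dots,u_{j,N}),\qquad x^\ell_a=x_a^{\ell-1}+\frac{O\,(y_{j,a})_{j\le H}}{\sqrt{Hm}}.$$

It is of one of two kinds, and the first sublayer is attention.

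- *Attention.* The units are $H=d/h$ heads of fixed dimension $m=h$. Here $u=(u^Q,u^K,u^V)$ and $\psi_a=\sum_b\operatorname{softmax}_b(u_a^Q\cdot u_b^K/\sqrt h)\,u_b^V$.
- *MLP.* The units are $H=4d$ neurons, $m=1$, and $\psi_a=\phi(u_a)$. The activation $\phi$ is smooth with polynomially bounded derivatives, for example GELU.

The head $W\in\mathbb R^{C\times d}$ decodes any token as $S^\ell_a(z;\theta)=W\hat x^\ell_a/\sqrt d$. The model's logits are $f=S^L_0$.

**Training.** All weights are initialized independently. The entries of $W$ are $\mathcal N(0,\omega^2)$ with $\omega\ge0$, and all other entries are $\mathcal N(0,1)$. All weights are trained for $T$ steps on images $z^1,\dots,z^M$:

$$\theta_{t+1}=\theta_t+\sum_{i}\nabla_\theta f(z^i;\theta_t)^\top\xi_{t,i},\qquad \|\xi_{t,i}\|\le R.\tag{1}$$

The vectors $\xi_{t,i}\in\mathbb R^C$ may depend arbitrarily on the run. Thus (1) covers minibatch gradient descent on any loss with bounded gradient in the logits, including cross-entropy. We let $d\to\infty$ with $N,L,h,C,M,T,R,\omega$ fixed. Attention stays non-uniform in this limit. All layers contribute to learning when $\omega>0$, and only the head contributes to leading order when $\omega=0$.

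**Scores.** Following Schaffer et al. (2026), $S_{\rm obj}$ and $S_{\rm bg}$ are the mean true-class scores of the object and background patches. The fraction of test images with $S_{\rm obj}>S_{\rm bg}$ is denoted $\mathcal A$.

**Error notation.** We write $X\prec a_d$, or $X=O_\prec(a_d)$, if $\Pr(\|X\|>d^\varepsilon a_d)\to0$ for every $\varepsilon>0$. The convergence is uniform over $k$ and over images whose patch energies obey a fixed bound.

### 3.2 Patch decoding sees only energy

Call $\Delta S^\ell_n(z)=S^\ell_n(z;\theta_T)-S^\ell_n(z;\theta_0)$ the *learned map*. The subtracted term has mean zero and does not depend on the training data. It vanishes when $\omega=0$.

**Theorem 1 (Energy is all that is decoded).** *For each $\ell\le L$ there is a deterministic scalar function $\Theta_\ell(e;z,z')$ such that, for every image $z$ and every patch $n\ge1$,*

$$\Delta S^\ell_n(z)=\sum_{t<T}\sum_{i}\Theta_\ell\big(e(z_n);z,z^i\big)\,\xi_{t,i}+O_\prec(d^{-1/2}).\tag{2}$$

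*This function depends only on $e$ and on the inner products, divided by $k$, among the patches of $z$ and $z'$. It is Lipschitz on bounded sets. In particular,*

$$\|\Delta S^\ell_n(z)-\Delta S^\ell_{n'}(z)\|\le c_0\,|e(z_n)-e(z_{n'})|+O_\prec(d^{-1/2}),\tag{3}$$

*where $c_0$ depends only on the fixed parameters, the activation and the energy bound. If the embedded tokens $x^0_a$ are replaced by $\hat x^0_a$, then (3) holds with $c_0=0$.*

The proof is in Apps. A and B. No assumption links the images to their labels. If an image contains a cat patch and a grass patch of equal energy, training gives them the same "cat" score, however well the model recognizes cats.

The last statement concerns a normalization directly after the embedding, which CLIP uses (Radford et al., 2021). In our model, such an encoder learns a spatially constant map. This suggests that the inversion of CLIP arises outside the kernel regime.

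## 4 The regime of a trained classifier

### 4.1 Setting

**Data.** We use a high-dimensional version of the supervised task of Schaffer et al. (2026). There are $C\ge2$ classes. An object of class $c$ consists of $N_{\rm obj}$ patches, with $1\le N_{\rm obj}<N$, and equals

$$\mu_c+\gamma A\zeta+\epsilon\in\mathbb R^{N_{\rm obj}k},\qquad \zeta\sim\mathcal N(0,I_r),\quad\epsilon\sim\mathcal N(0,I).$$

The entries of $\mu_c$ and $A$ are independent standard normals, drawn once. The object is placed by applying a cyclic shift $\pi$ of the patch grid to a fixed template of positions. All other patches are independent $\mathcal N(0,\sigma^2I_k)$. We call $(c,\pi)$ the *type* of the image.

We let $d,k,r\to\infty$ at arbitrary relative rates, with $\gamma^2r$ and $\sigma>0$ fixed. The patch energies then tend to $e_{\rm obj}=2+\gamma^2r$ and $e_{\rm bg}=\sigma^2$.

The squared OBNR is the ratio of the average per-coordinate variances of the object and the background. Its limit is $(e_{\rm obj}-1/C)/e_{\rm bg}$, and below OBNR refers to the limiting value. The two energies agree exactly at

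$$\mathrm{OBNR}_*=\sqrt{1-\frac1{C\,e_{\rm obj}}}.$$

For all values of $C$ and $\gamma^2r$ used by Schaffer et al., this lies between $0.995$ and $1$.

**Training.** We take $T\ge1$ gradient steps of any size $\eta>0$ on the mean cross-entropy. Each step uses a fresh batch of $B$ images. Types are independent and uniform, unless the batches are *balanced*, meaning that each contains every type equally often. Test images are fresh.

### 4.2 A sharp threshold in the OBNR

**Theorem 2 (One threshold, three regimes).** *Fix any sublayer $1\le\ell\le L$ and any $\omega\ge0$. The scores of a test image of any given type converge in distribution, and in the limit:*

1. *if $\mathrm{OBNR}<\mathrm{OBNR}_*$, then $\mathbb E[S_{\rm obj}-S_{\rm bg}]>0$;*
2. *if $\mathrm{OBNR}>\mathrm{OBNR}_*$, then $\mathbb E[S_{\rm obj}-S_{\rm bg}]<0$;*
3. *if $\mathrm{OBNR}=\mathrm{OBNR}_*$, then $\mathbb E[S_{\rm obj}-S_{\rm bg}]=0$.*

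*If $\omega=0$ and the batches are balanced, the limit is deterministic and satisfies the same three statements. On a test set of fixed size, with probability tending to one, $\mathcal A=100\%$ in case 1 and $\mathcal A=0\%$ in case 2. In case 3 the limiting map is constant. In all three cases the limiting accuracy is $100\%$, and the limiting test loss tends to zero as $T\to\infty$.*

The proof is in App. C. It shows that the expected true-class score is a positive, strictly decreasing function of patch energy. Aligned and inverted maps therefore have the same cause: both favor the quieter region. A perfect $\mathcal A$ is not, by itself, evidence that a map responds to content.

Schaffer et al. test for norm artifacts by comparing token norms after the final normalization. In our model those norms all equal $\sqrt d$, so this test cannot detect the mechanism.

The network nevertheless carries the information needed to find the object. Let $v_n=(u^V_{j,n})_{j\le H}$ be the values of patch $n$ in the first sublayer, and let $O$ be that sublayer's output matrix. Define the *value-path score* $\tilde S_n=WOv_n/d$.

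**Proposition 1 (The value path sees content).** *Let $\omega=0$ and let the batches be balanced. At every OBNR, the true-class coordinate of $\tilde S_n$ converges in probability to a positive constant on object patches and to zero on background patches.*

The proof is in App. D.

Our analysis has limits. The experiments of Schaffer et al. use narrow networks and long runs of Adam, which our theorems do not cover. We also omit biases and the affine parameters of normalization. Theorem 2 thus gives a mechanism that is sufficient for their classifier trend, and we have not tested whether it dominates in their models. It does not explain their different trend for contrastive models.

## 5 Conclusion

In the kernel regime, the learned patch-decoding map of a class-token ViT tells patches apart only by their energy. On the synthetic task this determines the explainability regime, with a transition near OBNR = 1. The result suggests a control for future studies, which is to compare object and background patches at matched input energy. Characterizing how feature learning creates maps that pass this control remains open.

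## Appendix A. The kernel limit

This appendix reduces training to a deterministic kernel on tokens.

**Notation.** Tokens are pairs $\alpha=(z,a)$ and $\beta=(z',b)$ from a finite family of images. Write $\theta=(\vartheta,W)$, where $\vartheta$ is the backbone. Let $\dot\vartheta$ be an independent standard Gaussian vector. A dot over a network activation denotes its derivative at initialization in the direction $\dot\vartheta$.

We define positive semidefinite (PSD) kernels recursively, starting from

$$K^0(\alpha,\beta)=D^0(\alpha,\beta)=z_a\cdot z'_b/k+\mathbb 1\{a=b\}.$$

Let $\hat K^\ell$ and $\hat D^\ell$ be $K^\ell$ and $D^\ell$ divided by $\sqrt{K^\ell(\alpha,\alpha)K^\ell(\beta,\beta)}$. For sublayer $\ell$, take independent centered Gaussian families $(u_\alpha)$ and $(\dot u_\alpha)$ with covariances $\hat K^{\ell-1}\otimes I$ and $(\hat K^{\ell-1}+\hat D^{\ell-1})\otimes I$. Let $y_\alpha=\psi_a(u_{(z,0)},\dots,u_{(z,N)})$, and let $\dot y_\alpha$ be its derivative along $\dot u$. Set

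$$K^\ell=K^{\ell-1}+\tfrac1m\mathbb E[y_\alpha\cdot y_\beta],\qquad D^\ell=D^{\ell-1}+\tfrac1m\mathbb E[y_\alpha\cdot y_\beta+\dot y_\alpha\cdot\dot y_\beta].\tag{S1}$$

Note that $K^\ell(\alpha,\alpha)\ge1$.

**Lemma 1.** *At initialization, up to errors $O_\prec(d^{-1/2})$,*

$$\langle x^\ell_\alpha,x^{\ell'}_\beta\rangle=K^{\min(\ell,\ell')}(\alpha,\beta),\qquad\langle\dot x^\ell_\alpha,\dot x^{\ell'}_\beta\rangle=D^{\min(\ell,\ell')}(\alpha,\beta),$$

$$\langle x^\ell_\alpha,\dot x^{\ell'}_\beta\rangle=\langle x^\ell_\alpha,\mathbf 1\rangle=\langle\dot x^\ell_\alpha,\mathbf 1\rangle=0.$$

*The same holds for the normalized tokens and their derivatives, with the right sides divided by $\sqrt{K^\ell(\alpha,\alpha)K^{\ell'}(\beta,\beta)}$. Moreover, $\max_j\|u_{j,\alpha}\|\prec1$ in every sublayer.*

*Proof.* The normalized statement follows from the unnormalized one, because

$$\dot{\hat x}=\big(\Pi\dot x-\langle\hat x,\dot x\rangle\hat x\big)/\langle\Pi x,\Pi x\rangle^{1/2}.$$

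We prove the rest by induction over sublayers. The $d$ coordinates of $(x^0_\alpha)_\alpha$ are independent centered Gaussian vectors with covariance $K^0$, and $\dot x^0$ is an independent copy. Chebyshev's inequality gives the base case.

For sublayer $\ell$, condition on all earlier weights and their dotted copies. We have $\dot u_{j,\alpha}=(\dot U_j\hat x_\alpha+U_j\dot{\hat x}_\alpha)/\sqrt d$. Hence the arrays $(u_{j,\alpha},\dot u_{j,\alpha})_\alpha$ are centered Gaussian and i.i.d. over $j$. By induction, their covariance is within $O_\prec(d^{-1/2})$ of the one used in (S1). Gaussian tails give the bound on the maximum.

For smooth $F$ with polynomially bounded derivatives, Gaussian interpolation gives

$$\mathbb E_{\Sigma_1}F-\mathbb E_{\Sigma_0}F=\tfrac12\int_0^1\operatorname{tr}\big[(\Sigma_1-\Sigma_0)\,\mathbb E_{(1-s)\Sigma_0+s\Sigma_1}\nabla^2F\big]\,ds.\tag{S2}$$

Such expectations are therefore Lipschitz on bounded sets of covariances. By (S2) and Chebyshev's inequality, the averages over $j$ of $y_{j,\alpha}\cdot y_{j,\beta}$, $\dot y_{j,\alpha}\cdot\dot y_{j,\beta}$ and $y_{j,\alpha}\cdot\dot y_{j,\beta}$ are within $O_\prec(d^{-1/2})$ of their limiting expectations. The last expectation is zero, since $\dot y$ is linear in the independent centered family $\dot u$.

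Now condition also on $U$ and $\dot U$. The increments of $x$ and $\dot x$ are $Oy/\sqrt{Hm}$ and $(\dot Oy+O\dot y)/\sqrt{Hm}$. They have i.i.d. centered Gaussian coordinates, with covariances given by the averages above. Their inner products with each other therefore concentrate at the increments in (S1), or at zero for mixed pairs. Their inner products with $\mathbf 1$ and with all earlier vectors are $O_\prec(d^{-1/2})$. ∎

**Lemma 2.** *At initialization, the Jacobian of any backbone activation with respect to $\vartheta$ has operator norm $\prec1$. For any coordinate $s$ of a score and any fixed $R'$,*

$$\sup_{\|\theta-\theta_0\|\le R'}\|\nabla s(\theta)-\nabla s(\theta_0)\|\prec d^{-1/2}.$$

*Proof.* After the embedding, the network consists of boundedly many sums, scaled matrix products, normalizations and unitwise applications of $\psi$. In this proof, $\Delta$ denotes the change from $\theta_0$ to $\theta$, and all bounds are uniform over the ball.

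At $\theta_0$, the scaled Gaussian matrices $U/\sqrt d$ and $O/\sqrt{Hm}$ have operator norm $\prec1$. By Lemma 1, all activations have norm $\prec\sqrt d$, and all tokens satisfy $\|\Pi x\|\ge\sqrt d/2$ with probability tending to one.

*Forward pass.* We claim that $\|\Delta v\|\prec1$ for every activation $v$. An embedded token changes by at most $R'(1+\sqrt{e(z_a)})$. The claim propagates through sums, and through the other operations as follows, where $J$ is the operation's Jacobian.

- For a matrix product, $\|\Delta(Uv)\|/\sqrt d\le(R'\|v(\theta_0)\|+\|U(\theta)\|\,\|\Delta v\|)/\sqrt d\prec1$. Also $\|J\|\prec1$ and $\|\Delta J\|\prec d^{-1/2}$. Products with $O$ are treated identically.
- On the region $\|\Pi x\|\ge\sqrt d/4$, normalization has first derivative $O(1)$ and second derivative $O(d^{-1/2})$. The same three bounds follow.
- The inputs of $\psi$ remain $\prec1$ in sup norm, so its first two derivatives are $\prec1$ in every unit. Thus $\|\Delta y\|\prec1$ and $\|J\|\prec1$. Here $\Delta J$ is block diagonal, and its $j$th block has norm $\prec\|\Delta u_j\|$, uniformly in $j$.

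The derivative of each operation with respect to its own weights also has norm $\prec1$. The chain rule now gives the first statement.

*Backward pass.* Write $s=w^\top\hat x/\sqrt d$, where $w$ is a row of $W$, and put $g_v=\sqrt d\,\partial s/\partial v=(\partial\hat x/\partial v)^\top w$. At $\theta_0$, $w$ is independent of the backbone. Each coordinate of $g_v$ is therefore conditionally centered Gaussian with variance $\prec1$. Hence $\|g_v(\theta_0)\|_\infty\prec1$ and $\|g_v(\theta_0)\|\prec\sqrt d$.

We claim that $\|\Delta g_v\|\prec1$. At the output this is $\|\Delta w\|\le R'$. An operation contributes to the change at its input the vector

$$J(\theta)^\top\Delta g_{\rm out}+(\Delta J)^\top g_{\rm out}(\theta_0).$$

The first term is $\prec1$ by backward induction. For products and normalizations, the second is $\prec d^{-1/2}\sqrt d$. For $\psi$, it is $\prec\|g_{\rm out}(\theta_0)\|_\infty\|\Delta u\|\prec1$. This proves the claim.

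Finally, the gradient with respect to $U$ or $O$ is a constant multiple of $d^{-1}\sum_a g_{{\rm out},a}v_a^\top$, where $v_a$ is the input at token $a$. The gradients with respect to $E$, $p_a$ and $w$ are $\sum_ag_{x^0_a}z_a^\top/\sqrt{dk}$, $g_{x^0_a}/\sqrt d$ and $\hat x/\sqrt d$. Each of these changes by $O_\prec(d^{-1/2})$. ∎

**Lemma 3.** *Let $\alpha=(z,a)$ and $\beta_i=(z^i,0)$. For every $t\le T$,*

$$S^\ell_a(z;\theta_t)-S^\ell_a(z;\theta_0)=\sum_{t'<t}\sum_i\frac{(K^\ell+\omega^2D^\ell)(\alpha,\beta_i)}{\sqrt{K^\ell(\alpha,\alpha)K^L(\beta_i,\beta_i)}}\,\xi_{t',i}+O_\prec(d^{-1/2}).$$

*Proof.* Let $s=w_c^\top\hat x/\sqrt d$ and $s'=w_{c'}^\top\hat x'/\sqrt d$. Let $J,J'$ be the Jacobians of $\hat x,\hat x'$ with respect to $\vartheta$. At initialization,

$$\nabla s\cdot\nabla s'=\mathbb 1\{c=c'\}\langle\hat x,\hat x'\rangle+w_c^\top JJ'^\top w_{c'}/d.$$

Both $JJ'^\top$ and $J^\top J'$ have rank at most $d$ and operator norm $\prec1$. Given $\vartheta$, the last term thus has mean $\mathbb 1\{c=c'\}\,\omega^2\operatorname{tr}(JJ'^\top)/d$ and variance $\prec1/d$. Similarly, $\langle\dot{\hat x},\dot{\hat x}'\rangle=\dot\vartheta^\top J^\top J'\dot\vartheta/d$ has mean $\operatorname{tr}(JJ'^\top)/d$ and variance $\prec1/d$. Hence

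$$\nabla s\cdot\nabla s'=\mathbb 1\{c=c'\}\big(\langle\hat x,\hat x'\rangle+\omega^2\langle\dot{\hat x},\dot{\hat x}'\rangle\big)+O_\prec(d^{-1/2}),$$

and Lemma 1 evaluates the right side.

In particular, with probability tending to one, the initial gradients are bounded by a constant. By Lemma 2 and induction on $t$, the iterates of (1) then stay in a ball of fixed radius. Integrate $\nabla s$ along each step, and use Lemma 2 to replace every gradient by its initial value. This gives the formula. ∎

## Appendix B. Proof of Theorem 1

We show that the kernel in Lemma 3 depends on a patch only through its energy.

**Step 1: separate a token from its context.** In the Gaussian system of (S1), write $y_\alpha=\Psi(q_\alpha,Y_z)$. For attention, $q_\alpha$ is the query and $Y_z$ lists all keys and values of the image. For an MLP, $q_\alpha=u_\alpha$ and $Y_z$ is empty.

The function $\Psi$ does not depend on the token index. The families $q$, $\dot q$ and $(Y,\dot Y)$ are independent. Each $q_\alpha$ is standard normal, because $\hat K(\alpha,\alpha)=1$.

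Let $q,q'$ be jointly Gaussian standard normal vectors with cross-covariance $\rho I$, independent of $(Y,\dot Y)$. Abbreviate $\Psi=\Psi(q,Y_z)$ and $\Psi'=\Psi(q',Y_{z'})$, and define

$$F_\ell(\rho;z,z')=\tfrac1m\mathbb E[\Psi\cdot\Psi'],\qquad F^q_\ell(\rho;z,z')=\tfrac1m\mathbb E\operatorname{tr}\big[(\partial_q\Psi)^\top\partial_q\Psi'\big],$$

$$F^Y_\ell(\rho;z,z')=\tfrac1m\mathbb E\big[(\partial_Y\Psi\,\dot Y_z)\cdot(\partial_Y\Psi'\,\dot Y_{z'})\big].$$

We have $\dot y_\alpha=\partial_q\Psi\,\dot q_\alpha+\partial_Y\Psi\,\dot Y_z$. Products of a term of the first kind with a term of the second have mean zero, since $\dot q$ is centered and independent of everything else. With $\rho=\hat K^{\ell-1}(\alpha,\beta)$ and $\tilde\rho=\hat D^{\ell-1}(\alpha,\beta)$, equation (S1) becomes

$$K^\ell=K^{\ell-1}+F_\ell(\rho),\qquad D^\ell=D^{\ell-1}+F_\ell(\rho)+F^Y_\ell(\rho)+(\rho+\tilde\rho)F^q_\ell(\rho).\tag{S3}$$

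The three functions depend on the two images, but not on the two token indices.

**Step 2: the token norms.** Taking $\alpha=\beta$ gives $\rho=1$. All tokens of an image therefore gain the same variance in each sublayer:

$$K^\ell(\alpha,\alpha)=1+e(z_a)+\tau_\ell(z),\qquad\tau_\ell(z)=\sum_{j\le\ell}F_j(1;z,z).$$

**Step 3: a patch against a class token.** For $\alpha=(z,n)$ with $n\ge1$ and $\beta=(z',0)$, we have $K^0=D^0=0$. For any $e\ge0$, define $(\kappa_\ell(e),\delta_\ell(e))$ by running (S3) from $(0,0)$, using in sublayer $\ell$

$$(\rho,\tilde\rho)=\frac{(\kappa_{\ell-1}(e),\,\delta_{\ell-1}(e))}{\sqrt{(1+e+\tau_{\ell-1}(z))(1+\tau_{\ell-1}(z'))}}.\tag{S4}$$

This is well defined, because Cauchy–Schwarz gives $|\kappa_\ell|\le\sqrt{\tau_\ell(z)\tau_\ell(z')}$ and hence $|\rho|<1$. By Steps 1 and 2, $K^\ell(\alpha,\beta)=\kappa_\ell(e(z_n))$ and $D^\ell(\alpha,\beta)=\delta_\ell(e(z_n))$. Lemma 3 now gives (2) with

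$$\Theta_\ell(e;z,z')=\frac{\kappa_\ell(e)+\omega^2\delta_\ell(e)}{\sqrt{(1+e+\tau_\ell(z))(1+\tau_L(z'))}}.\tag{S5}$$

All denominators are at least $1$. By (S2) and induction, $\Theta_\ell$ is Lipschitz on bounded sets, and (3) follows.

If the embedded tokens are normalized, Lemmas 1–3 hold with $K^0$ and $D^0$ replaced by $\hat K^0$, by the same proofs. Every token then starts with variance $1$, and the patch–class entries still start at zero. All patches follow (S4) with $e=0$, which gives $c_0=0$. ∎

The kernel between two class tokens is (S5) with $\ell=L$ and $e=0$, where the recursion starts from $(1,1)$. We denote it by $\Theta_{\rm cls}$.

## Appendix C. Proof of Theorem 2

We first reduce each kernel to one number, its class contrast. We then show that the contrast is positive and decreases with energy. Finally, we show that the expected score is proportional to it.

**Step 1: the limiting data.** Condition on the types. Given also the vectors $\zeta$, the array of all patches has $k$ i.i.d. centered Gaussian coordinates. Moreover, $\gamma^2\zeta\cdot\zeta'$ tends to $\gamma^2r$ within an image and to $0$ between images. Hence $z_a\cdot z'_b/k$ converges in probability, as follows.

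- Within one image, the limit is diagonal, with entries $e_{\rm obj}$ and $e_{\rm bg}$.
- For distinct images, the limit is $1$ if they have the same class and positions $a,b$ hold the same part of the object. Otherwise it is $0$.

By continuity, we may evaluate all kernels at these limiting inner products.

The kernels are unchanged when patch positions are relabeled in the same way in both images. Thus $\tau_\ell$ is the same for all images. For distinct images, each kernel $X(z,z')$ below depends only on $\pi^{-1}\pi'$ and on whether $c=c'$. Define its *contrast* by

$$[X]=\operatorname{avg}_{\pi'}\big(X_{\rm same}(\pi,\pi')-X_{\rm different}(\pi,\pi')\big).$$

**Step 2: PSD kernels have nonnegative contrast.** Write $X\succeq0$ if $X$ is PSD on every finite family of images. Let $G$ be the number of shifts. Take $n_0$ images of each type $(1,\pi)$ and $(2,\pi)$. Give them weights $1/(n_0G)$ and $-1/(n_0G)$, respectively. The quadratic form of $X$ equals $2[X]+O(1/n_0)$, where the error comes from the diagonal. Letting $n_0\to\infty$ shows that $X\succeq0$ implies $[X]\ge0$.

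**Step 3: the kernels decrease with energy.** Each of $F_\ell,F^q_\ell,F^Y_\ell$ has the form $\mathbb E[\Phi(q,\Omega_z)\cdot\Phi(q',\Omega_{z'})]$, where $\Omega_z=(Y_z,\dot Y_z)$ and $\Phi$ is square integrable. Expand $\Phi$ in orthonormal Hermite polynomials of $q$, and let $\Phi_j(\Omega)$ collect the coefficients of total degree $j$. By Mehler's formula, the expectation equals

$$\sum_{j\ge0}\rho^jP_j(z,z'),\qquad P_j(z,z')=\mathbb E[\Phi_j(\Omega_z)\cdot\Phi_j(\Omega_{z'})].\tag{S6}$$

Each $P_j$ is PSD. The series converges absolutely for $|\rho|\le1$, by Parseval and Cauchy–Schwarz.

Entrywise products preserve the order of PSD kernels. Indeed, if $0\preceq X\preceq X'$ and $0\preceq Z\preceq Z'$, the Schur product theorem gives

$$X'\circ Z'-X\circ Z=(X'-X)\circ Z'+X\circ(Z'-Z)\succeq0.$$

Now regard $\rho$ and $\tilde\rho$ as kernels on images. If they are PSD, then (S6) shows that both increments in (S3) are PSD, and are nondecreasing in $(\rho,\tilde\rho)$ in the PSD order. The denominator in (S4) is the same for all pairs of images, and it increases with $e$. Induction on $\ell$ therefore gives, for $e\le e'$ and $\ell\ge1$,

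$$\kappa_\ell(e)\succeq\kappa_\ell(e')\succeq F_1(0),\qquad\delta_\ell(e)\succeq\delta_\ell(e')\succeq0.\tag{S7}$$

The two lower bounds also hold for the class-token recursion, because the all-ones kernel is PSD.

**Step 4: the contrast is strictly positive.** In the first sublayer, let $w_{z,a}$ be the attention weight on token $a$, averaged over a standard normal query. It is a function of the keys of $z$. Within an image $\hat K^0$ is the identity, so the keys are i.i.d. and $\mathbb Ew_{z,a}=1/(N+1)$.

At $\rho=0$ the two queries are independent. The values are independent of the keys, so

$$F_1(0;z,z')=\sum_{a,b}\Big(\frac1{(N+1)^2}+\operatorname{Cov}(w_{z,a},w_{z',b})\Big)\hat K^0\big((z,a),(z',b)\big).$$

The covariance part is PSD, since it is obtained by summing the blocks of a Schur product of PSD kernels. In the contrast of the other part, the position terms cancel. Each of the $N_{\rm obj}$ matching pairs of object patches contributes $1/(1+e_{\rm obj})$ to the sum of $\hat K^0$. By Step 2,

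$$[F_1(0)]\ge\frac{N_{\rm obj}}{(N+1)^2(1+e_{\rm obj})}>0.$$

By (S7) and Step 2, the contrast of the numerator of (S5) is positive and nonincreasing in $e$. The denominator is strictly increasing in $e$. Consequently,

$$\Gamma_\ell(e):=[\Theta_\ell(e)]\ \text{ is positive and strictly decreasing},\qquad\Gamma_{\rm cls}:=[\Theta_{\rm cls}]>0.\tag{S8}$$

**Step 5: the expected map.** Each training image is used once, so we write $\xi_i$ for its coefficient in (1). Given the backbone, the initial scores are Gaussian. By Lemma 1 they converge to a centered Gaussian family $Z$, whose $C$ class coordinates are i.i.d. By Lemma 3 and continuous mapping, the run converges in distribution, given the types, to the system

$$\xi_i=\frac\eta B\big(1_{c_i}-\operatorname{softmax}f_i\big),\qquad f_i=Z^L_0(z^i)+\sum_{j\text{ in earlier batches}}\Theta_{\rm cls}(z^i,z^j)\,\xi_j,$$

$$S^\ell_n(z)=Z^\ell_n(z)+\sum_i\Theta_\ell(e_n;z,z^i)\,\xi_i.$$

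Here $1_c$ is a one-hot vector and $e_n\in\{e_{\rm obj},e_{\rm bg}\}$. Put $\chi_c=1_c-\mathbf 1/C$.

Shifting all training images together leaves the law of $(\xi_i)$ unchanged. Permuting the class labels permutes the coordinates of $(\xi_i)$ in law. Both operations preserve the distribution of the types. In addition, the coordinates of $\xi_i$ sum to zero, and its coordinate $c_i$ is strictly positive. These facts force

$$\mathbb E[\xi_i\mid c_i,\pi_i]=\lambda_i\chi_{c_i}\quad\text{for a constant }\lambda_i>0.$$

For a test image of type $(c,\pi)$, the number $\Theta_\ell(e_n;z,z^i)$ is determined by $(c_i,\pi_i)$. Averaging over this type and using $\sum_{c'}\chi_{c'}=0$ gives

$$\mathbb E\,S^\ell_n(z)=\frac{\sum_i\lambda_i}{C}\,\Gamma_\ell(e_n)\,\chi_c.\tag{S9}$$

By (S8), $\mathbb E[S_{\rm obj}-S_{\rm bg}]$ has the sign of $e_{\rm bg}-e_{\rm obj}$. This is the sign of $\mathrm{OBNR}_*-\mathrm{OBNR}$, which proves items 1–3.

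**Step 6: the deterministic case.** Let $\omega=0$, so that $Z=0$, and let the batches be balanced. We claim that after $t$ steps, every fresh image of class $c$ has limiting logits $b_t\chi_c$, where $b_0=0$.

If this holds at step $t$, each image in the next batch has

$$\xi_i=\frac\eta B\cdot\frac{C}{\exp(b_t)+C-1}\,\chi_{c_i}.$$

Summing over a balanced batch performs the average in (S9) exactly. The claim therefore holds at step $t+1$, with

$$b_{t+1}=b_t+\frac{\eta\,\Gamma_{\rm cls}}{\exp(b_t)+C-1}.$$

The same summation gives

$$S^\ell_n(z)=b_T\,\frac{\Gamma_\ell(e_n)}{\Gamma_{\rm cls}}\,\chi_c.\tag{S10}$$

The sequence $b_t$ is strictly increasing. It has no finite limit, since its increments would then stay bounded away from zero. Hence the limiting classifier is correct for every $T\ge1$, and its loss $\log(1+(C-1)\exp(-b_T))$ tends to zero. Convergence in distribution to a constant is convergence in probability, so (S8) and (S10) give the remaining statements. ∎

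## Appendix D. Proof of Proposition 1

The score $\tilde S_n$ is built from the operations treated in Lemma 2, so that lemma applies to it. Since $W=0$ at initialization, its initial gradient has only a head component. The proof of Lemma 3 therefore applies, with the kernel $\langle Ov_n/\sqrt d,\hat x^L_\beta\rangle$ for $\beta=(z',0)$.

As in Lemma 1, only the first sublayer's increment of $x^L_\beta$ has a nonvanishing inner product with $Ov_n/\sqrt d$. The values are independent of the queries and keys, and each attention weight has mean $1/(N+1)$. The kernel thus tends to

$$\frac{\mathbb E[u^V_{(z,n)}\cdot y_\beta]}{h\sqrt{1+\tau_L}}=\frac{\sum_b\hat K^0((z,n),(z',b))}{(N+1)\sqrt{1+\tau_L}}.$$

The position term in this sum does not depend on the classes. It cancels against the coefficients $\xi_i$ in every balanced batch. The remaining term equals

$$\tilde\Gamma=\frac1{(N+1)(1+e_{\rm obj})\sqrt{1+\tau_L}}$$

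when $n$ is an object patch and $c'=c$, and equals zero otherwise. Summing as in (S10), $\tilde S_n$ tends to $b_T(\tilde\Gamma/\Gamma_{\rm cls})\chi_c$ on the object and to zero on the background. ∎
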